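# Which Ties Does Self-Consistency Force?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chebotarev and Shamis proved that an operator which always aggregates paired comparisons into linear orders violates their Self-Consistency axiom. We ask which ties the axiom makes unavoidable on given data. For arbitrary data, Self-Consistency and Self-Consistent Monotonicity force the same ties, these ties occur only inside clone sets, and all other ties of an admissible ranking can be broken simultaneously. If each pair is compared at most once, we list all forced ties. An admissible linear order then exists if and only if there are no twins and no clone set that forms a carousel tournament, and this can be tested in polynomial time. With unbounded numbers of individuals and outcomes, the existence problem is NP-complete. We also determine what Self-Consistency forces for two alternatives that were never compared, and show that recognizing a winner forced by Self-Consistent Monotonicity is coNP-complete.

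**Keywords:** Aggregation of preferences, ranking, paired comparisons, Self-Consistency, ties, clone set, carousel tournament

## 1. Introduction

Self-Consistency requires that an alternative with better results against stronger opponents be ranked higher, where strength is read from the ranking itself. This axiom and its extension, Self-Consistent Monotonicity, are due to Chebotarev and Shamis (1997, 2006). For scoring methods that satisfy them see Chebotarev and Shamis (1998, 1999) and González-Díaz et al. (2014). Conflicts with other axioms were found by Csató (2019a, 2019b). A related condition for reputation systems was studied by Tennenholtz (2004) and Altman and Tennenholtz (2008).

Theorem 4 of Chebotarev and Shamis (2006) says that no operator producing only linear orders is self-consistent. Its proofs use small configurations in which a tie cannot be avoided. We ask for the converse: *given the data, which alternatives must be tied, and when is a strict ranking possible?*

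To our knowledge, only examples are known. Csató (2019b) showed that a four-cycle of draws forces total indifference, whereas a path of three draws admits a linear order. Feys (2026) studied the ties imposed by symmetry on single-valued rules, which are the orbits of a group. The answer for Self-Consistency turns out to be different, since symmetry alone need not force a tie.

## 2. An illustrative example and the aims of the paper

Consider two round robins on the residues modulo 7. In the first, $i$ beats $i+1,i+2,i+3$. In the second, $i$ beats $i+1,i+2,i+4$. In both, every player has three wins and three losses, and a rotation takes any player to any other. Every scoring method that ignores names therefore ties all seven.

In the first tournament, total indifference is the only self-consistent ranking (Theorem 3). The second admits the linear order $0\succ1\succ2\succ4\succ3\succ5\succ6$:

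| Player | 0 | 1 | 2 | 4 | 3 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Ranks of those it beats | 2,3,4 | 3,5,6 | 4,5,7 | 2,6,7 | 1,4,6 | 1,3,7 | 1,2,5 |
| Ranks of those it loses to | 5,6,7 | 1,4,7 | 1,2,6 | 1,3,5 | 2,3,7 | 2,4,5 | 3,4,6 |

A violation would be a column whose six numbers are all at most the corresponding numbers of an earlier column. There is no such column.

Our aims are:

- to reduce all forced ties to a condition on clone sets (Section 4);
- to find what Self-Consistency forces for a pair that was never compared (Section 5);
- to list the forced ties when no pair is compared twice (Section 6);
- to prove hardness results for ties under repeated comparisons and for forced winners (Sections 7 and 8).

## 3. Notation

Let $X$ be a set of $n$ alternatives. An *array* $\mathcal R$ collects the comparisons made by $m$ individuals, each of whom compares any pair at most once.

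The *outcome* of a comparison of $u$ with its *opponent* $z$ is a pair $o=(r,r')$ of numbers in $[r_{\min},r_{\max}]$. For $z$, the same comparison has outcome $\bar o=(r',r)$. An outcome is a *draw* if $o=\bar o$. We write $(r,r')\ge(s,s')$ if $r\ge s$ and $r'\le s'$. The outcome $(r_{\max},r_{\min})$ is a *maximal win*, and its reverse is a *maximal loss*.

The *record* of $u$ against $z$ is the multiset of outcomes of $u$ against $z$. Let $a_o(u,z)$ be the multiplicity of $o$ in it, and put $a_o(u,U)=\sum_{z\in U}a_o(u,z)$. The numbers $M(u,z)=\sum_o a_o(u,z)$ form a symmetric matrix $M$ with zero diagonal. An array is *simple* if all entries of $M$ are at most 1. It is *balanced* if, for each $o$, the number $a_o(u,X)$ does not depend on $u$.

Fix a weak order $\succeq$ on $X$. We use the original form of the two axioms.

**Self-Consistency (SC).** Say that $u$ *dominates* $v$ if the comparisons of $u$ can be matched bijectively with those of $v$ so that, in each matched pair, the outcome of $u$ is $\ge$ that of $v$ and the opponent of $u$ is $\succeq$ that of $v$. The domination is *strict* if one of these relations is strict. Domination must imply $u\succeq v$, and strict domination must imply $u\succ v$.

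**Self-Consistent Monotonicity (SCM).** The requirement is the same, but some maximal wins of $u$ and some maximal losses of $v$ may be discarded before matching. Discarding anything makes the domination strict.

A weak order that meets an axiom is *admissible* for it. Every SCM-admissible order is SC-admissible. A relation is *forced* if it holds in all admissible orders. An aggregating operator, which assigns a nonempty set of weak orders to each array, satisfies an axiom when all these orders are admissible.

A *class* of a weak order is an indifference class. An *upper set* is a set that contains, with each $v$, all $u\succeq v$. A *refinement* keeps all strict preferences and may break ties.

## 4. Forced ties reduce to rigid sets

A nonempty set $C\subseteq X$ is a *clone set* if its members have the same record against each alternative outside $C$. The term is borrowed from Tideman (1987). Singletons and $X$ itself are clone sets.

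An array is *rigid* if total indifference is its only SC-admissible order. A *rigid set* is a clone set whose internal comparisons form a rigid array.

**Theorem 1** (Structure of forced ties): *For any array and either axiom:*

1. *the maximal rigid sets partition $X$;*
2. *a tie $u\sim v$ is forced if and only if $u$ and $v$ belong to a common rigid set;*
3. *every admissible order has an admissible refinement whose classes are exactly the maximal rigid sets.*

All proofs are in the Appendix.

Thus SCM forces no more ties than SC does. Moreover, the choices made in breaking ties never obstruct later ones. If a single admissible order is linear, then every admissible order extends to a linear one.

Consider the operator that returns all SCM-admissible orders whose classes are the maximal rigid sets. It satisfies SCM, and its set of outputs commutes with renaming the alternatives. It returns linear orders on every array on which any self-consistent operator can do so.

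## 5. Alternatives that were never compared

Say that one record *majorizes* another if they can be matched bijectively so that each outcome of the first is $\ge$ its partner.

**Theorem 2** (SC on uncompared pairs): *In any array, let $u\ne v$ and $M(u,v)=0$. Then SC forces $u\succeq v$ if and only if, for every $z$, the record of $u$ against $z$ majorizes that of $v$.*

In particular, if two uncompared alternatives have different opponents, SC allows either to be placed above the other, whatever their results. Forcing a preference between them requires the monotonicity part of SCM.

For instance, in the opening example of Chebotarev and Shamis (2006), $X_1$ beats $X_3$, while $X_2$ and $X_3$ beat $X_4$. There SCM forces $X_1\succ X_2\succ X_3\succ X_4$. SC alone also admits $X_2\succ X_4\succ X_1\succ X_3$.

**Corollary 1:** *Under either axiom, two uncompared alternatives are forced to tie if and only if they have identical records against every opponent.*

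## 6. Twins and carousels are the only obstacles in simple arrays

A *drawn round robin* is an array on one or more alternatives in which every pair is compared once, always with the same draw outcome.

A *carousel* is an array on the residues modulo $2d+1$, where $d\ge1$. Every pair is compared once, and $i$ has a fixed outcome $o\ne\bar o$ against $i+1,\dots,i+d$.

A *blow-up* replaces each alternative by a group of $t$ copies, with the same $t\ge1$ throughout. Copies in one group are not compared. Copies in different groups inherit the records of their originals.

**Theorem 3** (Classification): *A simple array is rigid if and only if it is a blow-up of a drawn round robin or of a carousel.*

Call two alternatives *twins* if they form a clone set and either were not compared or drew with each other.

**Corollary 2** (Existence of a strict ranking): *For a simple array and either axiom, an admissible linear order exists if and only if there are no twins and no clone set that is a carousel. All forced ties can be found in polynomial time.*

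The three-cycle used by Chebotarev and Shamis is the smallest carousel. Csató's four-cycle of draws is a blow-up of a single draw. The larger carousels are the obstacles that these examples do not reveal. In particular, an ordinary tournament has a strict ranking satisfying SCM unless it contains a carousel as a clone set.

## 7. Is there such a list for repeated comparisons?

Unless P = NP, there is no list that can be checked in polynomial time.

**Theorem 4:** *Let the number of individuals and the number of distinct outcomes be part of the input. It is NP-hard to distinguish arrays that have an SCM-admissible linear order from rigid arrays. For either axiom, deciding whether an admissible linear order exists is NP-complete, and deciding whether a given tie is forced is coNP-complete.*

## 8. Forced winners are hard to recognize

Under SCM, strict preferences are harder than ties even in simple arrays.

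**Theorem 5:** *It is coNP-complete to decide whether a given alternative is the sole winner in all SCM-admissible orders. The same holds for deciding whether SCM forces a given strict preference. Both statements hold for one individual whose comparisons are acyclic and consist of maximal wins and losses.*

## 9. Conclusion

The ties prescribed by Self-Consistency are confined to rigid sets, and all others can be broken together (Theorem 1). In simple arrays, only twins and carousels prevent a strict ranking (Theorem 3). Elsewhere in that domain, the ties produced by a scoring method are not required by SC or SCM.

The reduction in Theorem 4 uses many individuals and many outcomes. We have not settled the complexity of forced ties for a fixed $m\ge2$, or for repeated comparisons with only wins and losses.

## Appendix: Proofs

Fix one of the axioms. Call a weak order *preadmissible* if domination implies $u\succeq v$, with no requirement in the strict case. Total indifference is always preadmissible. A preadmissible order is *terminal* if it has no proper preadmissible refinement. Every preadmissible order has a terminal refinement.

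The *$\rho$-profile* of $u$ is the list of numbers $a_o(u,K)$, taken over outcomes $o$ and classes $K$ of $\rho$. The refinement step in part (c) below is essentially the algorithm of Tennenholtz (2004).

**Lemma 1:** *Let $\rho'$ refine $\rho$, and let $u$ dominate $v$ with respect to $\rho'$.*

*(a) The same matching is a domination with respect to $\rho$. Hence, if $\rho$ is preadmissible, preadmissibility of $\rho'$ needs checking only for pairs tied in $\rho$.*

*(b) If $u$ and $v$ have the same $\rho$-profile, then nothing is discarded. Matched comparisons have equal outcomes, and their opponents lie in the same class of $\rho$.*

*Furthermore:*

*(c) A terminal order is admissible, and alternatives tied in it have equal profiles.*

**Proof of Lemma 1:** Part (a) is immediate.

Give a comparison with outcome $(r,r')$ against the $k$th lowest class of $\rho$ the weight $r-r'+\varepsilon k$, with a small $\varepsilon>0$. These weights increase strictly with the outcome and with the class. They are positive for maximal wins and negative for maximal losses. Perturb them, keeping these properties, so that they are linearly independent over $\mathbb Q$.

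Let $s(u)$ be the total weight of the comparisons of $u$. Domination with respect to $\rho$ implies $s(u)\ge s(v)$, and strict domination implies $s(u)>s(v)$. Also, $s(u)=s(v)$ exactly when the profiles agree. This proves (b).

If $\rho$ is preadmissible, then by (a) so is the order obtained by sorting each class by $s$. So in a terminal order $s$ is constant on classes. Tied alternatives then have equal profiles, and neither dominates the other strictly. ∎

For $x\succ y$, a *witness* is an outcome $o$ together with an upper set $U$ such that $a_o(x,U)>a_o(y,U)$.

**Lemma 2:** *In a balanced array, an order is preadmissible, for either axiom, if and only if every pair $x\succ y$ has a witness. The reverse of such an order is also preadmissible. An array is rigid if and only if it is balanced and total indifference is its only preadmissible order.*

**Proof of Lemma 2:** Apply Lemma 1(b) with $\rho$ equal to total indifference. It shows that $y$ dominates $x$ exactly when, for each $o$, their comparisons with outcome $o$ can be matched with the opponents of $y$ no lower than those of $x$. This is equivalent to $a_o(y,U)\ge a_o(x,U)$ for all $o$ and all upper sets $U$.

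Complementing $U$ gives the claim about reversal. The last claim follows from Lemma 1(c). ∎

**Proof of Theorem 1:** A domination within a clone set $C$ extends to the whole array by matching the outside comparisons identically. So an admissible order restricts to an SC-admissible order on $C$. Hence every rigid set is tied in every admissible order.

It now suffices to show that each class of a terminal order $\rho$ is a rigid set. By Lemma 1(c) and the preceding paragraph, these classes are then the maximal rigid sets, and all three statements follow.

*Each class $C$ is a clone set.* Suppose not. Then for some other class $K$ and some outcome $o$, the matrix $(a_o(u,z))_{u\in C,\,z\in K}$ has a nonconstant column. The column sums are the numbers $a_{\bar o}(z,C)$, which are equal by Lemma 1(c).

Choose a column $b$ of largest Euclidean norm. It is nonconstant, because the constant vector is the unique shortest vector with a given sum. Let $Z\subseteq K$ consist of the alternatives whose column equals $b$. Refine $\rho$ by sorting $C$ according to $b$ and placing $Z$ above $K\setminus Z$. We check the new order using Lemma 1(a,b).

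- If $u\in C$ dominates $v\in C$, then $a_o(u,Z)\ge a_o(v,Z)$. This says $b_u\ge b_v$.
- Suppose $z'\in K$, with column $b'$, dominates $z\in Z$. Sum the $b$-values of the opponents over the comparisons with outcome $\bar o$ against $C$. This gives $\langle b',b\rangle\ge\langle b,b\rangle$. Since $\|b'\|\le\|b\|$, we get $b'=b$, so $z'\in Z$.

Thus the refinement is proper and preadmissible, a contradiction.

*Each class $C$ is rigid.* The array on $C$ is balanced by Lemma 1(c). If it is not rigid, it has a nontrivial preadmissible order. Use that order to refine $C$. By Lemma 1(b), a domination between members of $C$ restricts to their comparisons inside $C$. So this refinement is preadmissible, again a contradiction. ∎

**Proof of Theorem 2:** If all records majorize as stated, then $u$ dominates $v$ in every order. Suppose they do not. By Lemma 1(c), it suffices to find an SC-preadmissible order with $v\succ u$.

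**1. The rows of $u$ and $v$ in $M$ differ.** We use the argument behind the theorem of Smith (1970) on graphs with one positive eigenvalue.

Let $y=e_v-e_u$, where $e_w$ is the unit vector of $w$. Then $y^TMy=0$ and $My\ne0$. If $y$ were orthogonal to all eigenvectors with positive eigenvalues, then $y^TMy=0$ would imply $My=0$. So there is a vector $x$ with $Mx=\lambda x$, $\lambda>0$, and $x_v>x_u$.

Order $X$ by $x$. If $w$ dominates $w'$, then $(Mx)_w\ge(Mx)_{w'}$, so $x_w\ge x_{w'}$. This order is therefore preadmissible.

**2. The two rows are equal.** Fix an opponent $z$ against which the record of $u$ does not majorize that of $v$. Then $M(u,z)>0$.

Let $\mathcal R^0$ be the array with every outcome replaced by one fixed draw, and let $\rho$ be a terminal order for $\mathcal R^0$. A domination in $\mathcal R$ is also one in $\mathcal R^0$. Hence $\rho$ is preadmissible for $\mathcal R$. By Lemma 1(b) in $\mathcal R^0$, a domination between $\rho$-tied alternatives, in any refinement, preserves the $\rho$-classes of opponents.

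The alternatives $u,v$ lie in one class $C$. Let $K$ be the class of $z$. Both classes are rigid sets of $\mathcal R^0$. Define sets $P\ni u,v$ and $N\ni z$ as follows.

- **(A)** If $K\ne C$, put $P=C$ and $N=K$. Since both are clone sets of $\mathcal R^0$, the matrix $M$ is constant on $P\times N$.
- **(B)** If $K=C$, let $P$ consist of the members of $C$ having the same row of $M$ as $u$, and put $N=C\setminus P$. Members of $P$ are mutually uncompared. Each $y\in N$ has the same number $\mu_y$ of comparisons with every member of $P$. We have $\mu_y>0$, since otherwise part 1, applied to $\mathcal R^0$, would separate $y$ from $u$.

Split $P$ into *cells* of alternatives with identical records against all members of $N$. Majorization against every member of $N$ is a partial order on these cells. Extend it to a linear order with the cell of $v$ above that of $u$, which is possible by the choice of $z$. Split and order $N$ in the same way, using records against $P$.

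Refine $\rho$ by these orders. In case (B), let $P^+$ consist of the cells of $P$ from the top down to that of $v$, put $P^-=P\setminus P^+$, and arrange $C$ as $P^+\succ N\succ P^-$.

Let $w$ dominate $w'$ in the new order, where $w$ and $w'$ are tied in $\rho$. We show that $w\succeq w'$. Only the following situations need checking.

*Both lie in $P$.* The matching pairs their comparisons against $N$ with each other. They have equally many comparisons in each cell of $N$, and no opponent of $w$ is below its partner. So the matching preserves the cells of $N$.

Against a cell of size $t$, each of $w,w'$ has $t$ identical records. By Hall's theorem, if $t$ copies of one record majorize $t$ copies of another, then so does a single copy. Thus $w$ majorizes $w'$ against every member of $N$, and $w\succeq w'$.

*Both lie in $N$.* In case (A) the argument is symmetric. In case (B), the comparisons against $P^+$ give $\mu_w\ge\mu_{w'}$, and those against $P^-$ give $\mu_w\le\mu_{w'}$. So $\mu_w=\mu_{w'}$, the matching preserves $P^+$ and $P^-$, and it preserves their cells. We conclude as before.

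*In case (B), one lies in $P$ and the other in $N$.* The member of $N$ has opponents in both $P^+$ and $P^-$. All opponents in $C$ of the member of $P$ lie in $N$. So neither can dominate the other.

The refinement is preadmissible and has $v\succ u$. ∎

**Proof of Corollary 1:** By Theorem 1 it suffices to consider SC. Apply Theorem 2 in both directions, and note that records which majorize each other are equal. ∎

**Proof of Theorem 3:** Copies in a blow-up are tied in every preadmissible order. For orders that tie copies, blowing up multiplies each $a_o(x,U)$ by $t$. By Lemma 2, a blow-up is rigid exactly when the original array is.

**1. The listed arrays are rigid.** Both kinds are balanced. In a drawn round robin, $a_o(x,U)$ is $|U|-1$ for $x\in U$ and $|U|$ otherwise. So no pair $x\succ y$ has a witness.

In a carousel, put $z=i+d+1$. The opponents against which $i$ and $i+1$ have outcome $o$ coincide, except that $i$ has $i+1$ where $i+1$ has $z$. The opponents for $\bar o$ coincide, except that $i$ has $z$ where $i+1$ has $i$. Consequently,

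$$
i+1\succeq z\succeq i\ \Rightarrow\ i \text{ dominates } i+1,
\qquad
i\succeq z\succeq i+1\ \Rightarrow\ i+1\text{ dominates } i .
$$

So in a preadmissible order, if $z$ lies weakly between $i$ and $i+1$, then all three are tied.

The cyclic sequence $y_j=j(d+1)\bmod(2d+1)$ visits every alternative. Each consecutive triple in it has the form $(i,z,i+1)$. The length of the cycle is odd, so its steps cannot alternate strictly up and down. Some triple is therefore weakly monotone, and hence tied. The next triple begins with a tie, so it is weakly monotone and tied as well. Continuing in this way gives total indifference.

**2. Reduction to tournaments.** Let a simple array be rigid. By Corollary 1, uncompared alternatives have identical records. So being equal or uncompared is an equivalence relation. Its classes have equal sizes, because the array is balanced. The array is thus a blow-up of a rigid array in which every pair is compared once. We may assume that it is such an array, with $n\ge2$.

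Take an outcome $o$ that occurs, and keep only the comparisons with outcomes $o$ and $\bar o$. This subarray is balanced. It is rigid, since a witness in it is a witness in the whole array. By the previous paragraph it is a blow-up with at least two groups. Each alternative therefore has at least $n/2$ comparisons in it.

Each alternative has only $n-1$ comparisons in all, so only one pair $\{o,\bar o\}$ occurs. If $o=\bar o$, the array is a drawn round robin. Otherwise, call $o$ a win. We obtain a tournament on $n=2d+1$ alternatives in which everyone has $d$ wins.

**3. A rigid tournament has no clone set $S$ with $1<|S|<n$.** Members of such an $S$ would have equally many wins inside $S$. Each would then have both a win and a loss there.

Let $A$ be the set of outsiders beaten by $S$, and $B$ the set of outsiders that beat $S$. Consider the order $S\succ A\succ B$. Wins over $S$ provide witnesses for $S$ above $A$. Losses to $S$ provide witnesses for $S\cup A$ above $B$. This contradicts rigidity.

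**4. A rigid tournament is a carousel.** Let $W(v)$ be the set beaten by $v$, and $L(v)$ the set that beats $v$. Consider the order $v\succ W(v)\succ L(v)$.

Losses to $v$ provide witnesses for $W(v)$ above $L(v)$. Wins over $U=\{v\}\cup W(v)$ provide a witness for $v$ above any $u$ with $W(u)\not\subseteq U$, and this includes all $u\in W(v)$.

The order is not preadmissible, so there is an alternative $p(v)\in L(v)$ with $W(p(v))\subseteq U$. In other words, $W(p(v))$ arises from $W(v)$ by inserting $v$ and deleting one other element.

Take a cycle $v_0,v_1,\dots$ of the map $p$, with $v_{j+1}=p(v_j)$, and let $S$ be its set of members. Then $|S|\ge2$. As we go around the cycle, an alternative outside $S$ is never inserted into $W(v_j)$. It therefore belongs to all of these sets or to none. So $S$ is a clone set, and $S=X$ by part 3.

The alternative $v_j$ is inserted only in the step from $j$ to $j+1$. Hence those who beat it form one run of the cycle, starting at $v_{j+1}$. This run has length $d$. Thus $v_j$ loses exactly to $v_{j+1},\dots,v_{j+d}$, and the tournament is a carousel. ∎

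**Proof of Corollary 2:** Twins and carousel clone sets are rigid sets. Conversely, by Theorem 3, a rigid set with at least two members contains twins or is a carousel. Theorem 1 now gives the first statement.

Given $u\ne v$, start with $\{u,v\}$. Repeatedly add an outsider against which two current members have different records. This produces the smallest clone set $S$ containing $u$ and $v$. We claim that $u\sim v$ is forced exactly when the array on $S$ is listed in Theorem 3.

One direction is clear. For the other, let $u,v$ lie in a rigid set $C$, so that $S\subseteq C$.

- If they are copies in one group, then $S=\{u,v\}$, which is listed.
- Otherwise $S$ is a union of whole groups, because a copy of a member is uncompared with that member but compared with members of other groups. For a drawn round robin, any such union is listed. For a carousel, $S=C$ by part 3 above.

The listed arrays can be recognized in polynomial time. In a carousel, the successor of $i$ is the member of $W(i)$ that beats all the other members. ∎

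**Proof of Theorem 4:** Domination can be tested by bipartite matching. It is strict exactly when the two profiles differ. So admissibility can be checked in polynomial time, which gives membership in NP and coNP.

For hardness, take a 3-CNF formula with $k\ge1$ clauses. We construct an array that is rigid if the formula is unsatisfiable, and has an SCM-admissible linear order otherwise.

**1. Construction.** The alternatives are $v,h_1,h_2,h_3$, all literals, and two *clause alternatives* for each clause. The two literals of a variable form a *couple*, and so do the two alternatives of a clause. Let $\nu$ be the number of couples, and put $\mu=3\nu-1\ge5$.

The array is a union of *layers*. Each layer has its own draw outcome and is specified by its symmetric matrix of numbers of comparisons. The basic layer $L_0$ is as follows.

| Pair | Number of comparisons |
|---|---|
| $h_i$ and $h_j$ | $\mu$ |
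| $v$ and $h_i$ | $2\mu+1$ |
| $h_i$ and a member of a couple | $2\mu$ |
| the two members of a couple | $2\mu$ |
| any other pair | $2\mu-3$ |

All its row sums equal $4\nu\mu+4\mu+1$.

Each remaining layer is given by integer vectors $f,g$ with zero sums and disjoint supports. Its matrix is

$$
L=\lambda(J-I)+fg^T+gf^T,\qquad \lambda=\|f\|_1\|g\|_1,
$$

where $J$ is the all-ones matrix. This matrix is nonnegative, with zero diagonal and equal row sums. Write $f(U)=\sum_{w\in U}f_w$, and use the same convention for $g$ and for rows of $L$. If $U$ contains both or neither of $x,y$, then

$$
L(x,U)-L(y,U)=(f_x-f_y)\,g(U)+(g_x-g_y)\,f(U). \tag{A1}
$$

If $U$ contains $x$ but not $y$, the term $-\lambda$ is added to the right-hand side. The expression in (A1) is at most $\lambda$, so such a $U$ gives no witness in this layer.

We use the following layers:

- **(I)** for each literal $\ell$: $f=e_\ell-e_{\neg\ell}$ and $g=e_{h_1}-e_{h_3}$;
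- **(II)** for each clause alternative $c$ and each literal $\ell$ of its clause: $f=e_{h_1}-e_c$ and $g=e_\ell-e_{\neg\ell}$;
- **(III)** one layer with $g=e_{h_1}+e_{h_2}-2e_{h_3}$, where $f$ equals 1 on $v$ and on all clause alternatives, $-(2k+1)$ on one fixed literal, and 0 elsewhere.

The array is balanced and has polynomial size.

**2. If the array is not rigid, the formula is satisfiable.** Take a nontrivial preadmissible order, with $x$ in its top class and $y$ in its bottom class. A witness set for this pair contains $x$ but not $y$. So the witness comes from $L_0$, which requires

$$
\sum_{w\ne x,y}\max\{L_0(x,w)-L_0(y,w),0\}>L_0(x,y).
$$

The left-hand side is symmetric in $x,y$, because the row sums are equal. It is 0 for two of the $h_i$ and for a couple. It is 3 for members of different couples, and $2\mu$ for an $h_i$ and a member of a couple. In all these cases the inequality fails, so $v\in\{x,y\}$.

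Hence the top class or the bottom class is $\{v\}$. After reversing the order if necessary, assume that the top class is $\{v\}$.

Let $c'\succeq c$ be the two alternatives of a clause, and put $H=\{h_1,h_2,h_3\}$. For a nonempty upper set $U$,

$$
L_0(v,U)-L_0(c,U)=|U\cap H|-3\,[c'\in U]-(2\mu-3)\,[c\notin U]\le0,
$$

where brackets denote indicators. So the witness for $v\succ c$ lies in another layer. By (A1), it can only lie in a layer (II) belonging to $c$, with $g(U)>0$.

Thus every clause has a literal with $\ell\succ\neg\ell$. Making all such literals true satisfies the formula.

**3. If the formula is satisfiable, an admissible linear order exists.** Fix a satisfying assignment. Let $T$ consist of the clause alternatives and the true literals, and let $F$ consist of the false literals. Consider the order

$$
v\succ\{h_1,h_2\}\succ T\succ F\succ h_3,
$$

and let $U_i$ be the union of its first $i$ classes. The following table gives a witness for every strict pair.

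| Higher | Lower | Layer | Set |
|---|---|---|---|
| $v$ | any $h_i$ | $L_0$ | $U_2$ |
| in $T\cup F$ | $h_3$ | $L_0$ | $U_2$ |
| $h_1$ or $h_2$ | in $T\cup F$ | $L_0$ | $U_4$ |
| $h_1$ or $h_2$ | $h_3$ | (III) | $U_1$ |
| $v$ or in $T$ | a lower literal $\ell$ | (I) for $\neg\ell$ | $U_4$ |
| $v$ | a clause alternative $c$ | (II) for $c$ and a true literal | $U_3$ |

In the first row, the counts are $4\mu+2$ against $3\mu+1$ or $4\mu+1$. In the second, they are $6\mu-3$ against $4\mu+1$. In the third, the difference is $\mu$. The other rows follow from (A1).

By Lemmas 1 and 2 and Theorem 1, this order has an SCM-admissible refinement whose classes are clone sets. But any two alternatives tied in it have different records against some alternative outside their class:

- $h_1$ and $h_2$ differ against any literal, by the layers (I);
- a literal $\ell$ differs from the rest of its class against $h_1$, by its own layer (I);
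- two clause alternatives differ against a false literal, by a layer (II) of either one.

So the refinement is linear. In particular, the tie $v\sim h_3$ is forced exactly when the formula is unsatisfiable. ∎

**Proof of Theorem 5:** Membership in coNP was shown in the previous proof.

When all outcomes are maximal wins and losses, $u$ dominates $v$ under SCM exactly when both of the following hold:

- the wins of $v$ can be injected into wins of $u$ over opponents that are no lower;
- the losses of $u$ can be injected into losses of $v$ to opponents that are no higher.

**1. Construction.** Take a 3-CNF formula with $k\ge2$ clauses, each on three distinct variables. Let $Y$ consist of all literals and of alternatives $y_j^+,y_j^-$ for $j=1,\dots,k$. Add the sets

$$
C=\{c_1,\dots,c_k\},\qquad D=\{d_1,\dots,d_k\},\qquad S=\{s_1,\dots,s_{k-1}\},
$$

two alternatives $p,q$, and an alternative $z^*$ for each $z\in Y\cup C$. The comparisons are:

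- $c_j$ beats $y_j^+$, $y_j^-$, and the three literals of clause $j$;
- $d_j$ beats $y_j^+$, $y_j^-$, and the negations of those literals;
- $p$ and each $s_i$ beat all of $Y\cup C$;
- $q$ beats all of $Y\cup D\cup S$;
- $z^*$ beats $z$.

This array is simple and acyclic.

**2. If $q$ is not the sole winner of some admissible order, the formula is satisfiable.** The alternative $q$ is unbeaten and beats all of $Y$. So it strictly dominates every member of $Y\cup Y^*\cup C\cup D$.

Next, $s_i\succ c_j$ for all $i,j$. Indeed, suppose $c_j\succeq s_i$, so that $q\succ s_i$. The only loss of $s_i$, which is to $q$, can be matched with the loss of $c_j$ to $s_i$. Then $s_i$ strictly dominates $c_j$, a contradiction.

It follows that $q\succ c_j^*$, since $q$ beats $s_1$. Also $p\succ s_i$, since they have the same wins and $p$ is unbeaten. Therefore, if $q$ is not the sole winner, then $p\succeq q$.

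Suppose $d_j\succeq c_j$ for some $j$. Match the win of $p$ over $c_j$ with the win of $q$ over $d_j$. Match the other wins of $p$ over $C$ with the wins of $q$ over $S$. Then $q$ strictly dominates $p$, which is impossible.

So $c_j\succ d_j$ for every $j$, and $d_j$ does not dominate $c_j$. The only loss of $d_j$, which is to $q$, can be matched with the loss of $c_j$ to $c_j^*$. Hence the wins cannot be matched, and clause $j$ contains a literal with $\ell\succ\neg\ell$. Making all such literals true satisfies the formula.

**3. If the formula is satisfiable, some admissible order has $p\succ q$.** Order $Y$ linearly as

$$
y_1^+\succ\dots\succ y_k^+\succ\text{literals}\succ y_k^-\succ\dots\succ y_1^-.
$$

Place the two literals of each variable next to each other, with the true one first. Order $Y^*$ in the same way as $Y$, and put

$$
p\succ q\succ S\succ C\succ D\succ C^*\succ Y^*\succ Y,
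$$

where each of $S,C,D,C^*$ is a single class.

A dominating alternative must have at least as many wins as the one it dominates. So only the following cases could violate preadmissibility.

- *$q$ or $s_i$ dominates $p$.* But $s_i$ has a loss. In the upper set ending with $C$, the alternative $q$ has $k-1$ wins, while $p$ has $k$.
- *$d_i$ dominates $c_j$.* Both have five wins, so all of them must be matched. For $i>j$, the win over $y_j^+$ cannot be matched. For $i<j$, the win over $y_i^-$ cannot be matched. For $i=j$, take the upper set ending with a true literal of the clause. In it, $c_j$ has one more win than $d_j$.
- *A starred alternative dominates a higher starred one.* But its only win is over a lower opponent.
- *Some $y\in Y$ dominates a higher $y'\in Y$.* But $y$ loses to $y^*$, which is below every alternative that beats $y'$.

The order is therefore preadmissible. By Lemma 1(c), it has an admissible refinement, in which $p\succ q$.

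Thus $q$ is the forced sole winner exactly when the formula is unsatisfiable, and the same is true of the preference $q\succ p$ being forced. ∎
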